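# Asymptotic Exchangeability of Measure-Valued Pólya Urn Processes with Stable-Tailed Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study measure-valued Pólya urn processes on a Polish space whose reinforcement has infinite mean. The reinforcement measures are assumed to be attracted, uniformly in the drawn color, to stable laws of a common index $\alpha\in(0,1)$, with tail constants bounded above and away from zero. The urn may be unbalanced and may reinforce any colors. A concave operator replaces the mean replacement kernel, and its positive fixed point defines a Markov kernel $K$. We prove that the observed colors are asymptotically exchangeable as soon as their marginal laws converge set-wise, and we determine the joint limit law of the predictive and empirical distributions from an invariant law of $K$. If $K$ is uniformly ergodic, this limit law exists and does not depend on the initial composition. Apart from one degenerate case, the predictive distributions then diverge almost surely and do not merge with the empirical ones, although logarithmic averages along a single path recover their limit law. Under a polynomial rate in the tail assumption, set-wise asymptotic exchangeability from every initial composition is equivalent to set-wise convergence of $e^{t(K-I)}$. Under the same rate, urns driven by random walks with finite variance collapse, on the diffusive scale, to a random point mass.

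**Keywords:** predictive distributions; urn schemes; infinite mean; stable laws; asymptotic exchangeability; nonlinear Perron–Frobenius theory

**MSC:** 60G57; 60F05; 60G09; 60G25; 60J80

## 1. Introduction

Consider observations $(X_n)_{n\ge1}$ in a Polish space $\mathbb X$, adapted to a filtration $(\mathcal F_n)_{n\ge0}$. A predictive construction defines their law through a rule for predicting the next observation. Such a rule is usually given a Bayesian meaning by finding a random probability measure $\tilde P$ such that, almost surely (a.s.),

$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)\xrightarrow{w}\tilde P\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\delta_{X_i}\xrightarrow{w}\tilde P.\tag{1}$$

The sequence is then asymptotically exchangeable ([1], Lemma 8.2), and the law of $\tilde P$ serves as a prior.

Fortini, Petrone and Sariev [2] proposed the measure-valued Pólya urn processes (MVPP) of [3–5] as a source of such rules. The urn is a finite measure $\mu_n$, the next color is drawn from its normalization $\mu_n'$, and

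$$\mu_n=\mu_{n-1}+R_n,\tag{2}$$

where the law of the random measure $R_n$ depends on $X_n$. The basic questions are when the colors are asymptotically exchangeable and what the law of $\tilde P$ is.

The general answers available so far rest on the mean of the reinforcement. Under moment and irreducibility conditions, $\mu_n'$ converges to a non-random eigenmeasure of the mean replacement kernel; see [6,7] for finitely many colors and [3,4,8] for general spaces. For unbalanced urns this needs spectral information, and related selection–mutation models can condense [9]. When only the drawn color is reinforced, the limit is random, and under the conditions of [10] it is carried by the colors of largest mean weight.

An unusual feature of [2] is that it allows an infinite mean, for urns that reinforce only the drawn color with color-independent weights. Its Propositions 4 and 6 show that stable weights of index $\alpha<1$ produce only finitely many colors; see [11] for related results on weighted trees. At the other extreme, when the law of $R_n$ does not depend on $X_n$ at all, $\mu_n'$ is a self-normalized sum of independent terms. For randomly weighted means of this kind, non-degenerate limits arise only under regular variation [12,13]. We know of no limit theorem for general replacement rules with infinite mean, even with two colors.

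We develop such a theory for *stable-tailed* urns, whose reinforcements have comparable regularly varying tails of a common index $\alpha\in(0,1)$ (Definition 2). The linear eigenvalue problem is replaced by an equation $\Phi h=h$, where $\Phi$ is homogeneous of degree $\alpha$. It has a unique solution that is bounded above and away from zero, without any compactness or irreducibility, and linearizing at $h$ gives a Markov kernel $K$.

Theorem 2 shows that, for stable-tailed urns, set-wise convergence of the law of $X_n$ already implies asymptotic exchangeability, and it gives a formula for the limit. Theorem 3 treats uniformly ergodic $K$. The limit law then forgets $\mu_0$, as in the classical irreducible case, but $\tilde P$ is typically random and (1) fails. Thus, ordinary urns separate asymptotic exchangeability from convergence of the predictive distributions, a distinction studied in [14]. Under a polynomial rate in the tail condition, Theorem 4 gives a necessary and sufficient condition with no ergodicity assumption, and Theorem 5 treats urns driven by random walks.

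Several ingredients have precedents. The differential equation that we use is the backward equation of the branching process embedding of [6], and it underlies the analytic theory of balanced urns [15]. Transforming its linearization by the time derivative of the solution is the device behind Williams' decomposition for superprocesses [16]. The fixed-point argument is due to Thompson [17]. Normalized neutral stable branching processes are known to be time-changed Fleming–Viot processes [18], for which some stationary laws under parent-independent mutation appear in [19]. Our localization results are analogous to the Eve property [20] and to the wandering measures of [21].

Section 2 defines the model and proves an exact representation formula. Section 3 contains the limit theorem and the ergodic case. Section 4 deals with kernels that need not be ergodic, and Section 5 discusses the scope of the results.

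## 2. Definitions and a Representation Formula

Let $\mathbb M_F$ and $\mathbb M_P$ be the spaces of finite measures and of probability measures on $\mathbb X$, with the weak topology. Let $\mathbb B$ be the space of bounded measurable functions, $\mathbb B_+$ its non-negative cone, and $\mathbb B_{++}=\{f\in\mathbb B:\inf f>0\}$. Numbers are identified with constant functions. The symbol $\|\cdot\|$ denotes the supremum norm of a function, the dual norm of a measure or functional, and the operator norm of a kernel. For non-null $\mu\in\mathbb M_F$ and $f\in\mathbb B_{++}$, we write

$$\mu'=\mu/\mu(\mathbb X),\qquad \mu_{[f]}(g)=\mu(fg)/\mu(f).$$

### 2.1. Stable-Tailed Urn Processes

We use the description of an MVPP provided by Theorem 1 in [2].

**Definition 1** (MVPP). *Let $\mu_0\in\mathbb M_F$ be non-null, and let $\mathcal R$ be a probability kernel from $\mathbb X$ to $\mathbb M_F$. Put $\mathcal F_n=\sigma(X_1,R_1,\dots,X_n,R_n)$. The MVPP with parameters $(\mu_0,\mathcal R)$ is given by (2), where $X_n\sim\mu_{n-1}'$ given $\mathcal F_{n-1}$, and $R_n\sim\mathcal R_{X_n}$ given $\mathcal F_{n-1}$ and $X_n$.*

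Let $S_n=\mu_n(\mathbb X)$ and $\hat\mu_n=\sum_{i\le n}\delta_{X_i}$, so that $\hat\mu_n'$ is the empirical distribution. Define

$$\Psi f(x)=\int\big(1-e^{-r(f)}\big)\,\mathcal R_x(dr),\qquad f\in\mathbb B_+.\tag{3}$$

Fix $\alpha\in(0,1)$ and a kernel $\sigma$ from $\mathbb X$ to $\mathbb M_P$ whose total mass $c(x)=\sigma_x(\mathbb M_P)$ belongs to $\mathbb B_{++}$. Set

$$\Phi f(x)=\int q(f)^\alpha\,\sigma_x(dq).\tag{4}$$

**Definition 2** (Stable-Tailed MVPP). *An MVPP is stable-tailed if, for some $\alpha$ and $\sigma$ as above and some positive non-decreasing sequence $(a_n)$, regularly varying with index $1/\alpha$, the maps $\Psi_nf=n\Psi(f/a_n)$ satisfy*

$$\sup_{0\le f\le b}\|\Psi_nf-\Phi f\|\longrightarrow0\qquad\text{for every }b>0.\tag{5}$$

*It has a polynomial rate if $a_n=n^{1/\alpha}$ and, for some $\gamma>0$ and $C<\infty$,*

$$\|\Psi f-\Phi f\|\le C\|f\|^{\alpha+\gamma},\qquad0\le f\le1.\tag{6}$$

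Here $c(x)$ measures how often color $x$ triggers a very large reinforcement, and $\sigma_x/c(x)$ is the law of its composition. For finitely many colors, (5) says that the rows of the random replacement matrix lie in the domains of attraction of non-zero $\alpha$-stable laws, with a common norming sequence.

On a general space, let $\mathcal R_x$ be the law of $W(x)Q_x$, where $Q_x$ is any random probability measure independent of $W(x)$, and $\mathbb E[e^{-zW(x)}]=e^{-c(x)z^\alpha}$. Then (6) holds with $\gamma=\alpha$ and $\sigma_x=c(x)\mathbb P(Q_x\in\cdot)$. Proposition 4 in [2] concerns $Q_x=\delta_x$ and constant $c$.

All MVPPs below are stable-tailed.

**Lemma 1.** *For $m,k\ge0$, $n\ge1$ and $z>0$,*

$$1-\frac kn\|\Psi_nz\|\le\mathbb E\big[e^{-z(S_{m+k}-S_m)/a_n}\mid\mathcal F_m\big]\le\exp\Big(-\frac kn\inf\Psi_nz\Big).\tag{7}$$

*In particular, $S_n\to\infty$ a.s. The following hold even if $\mu_0$ depends on $n$, provided that $S_0=o(a_n)$:*

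- *(a) for each $s>0$, the laws of $S_{\lfloor sn\rfloor}/a_n$ are tight in $(0,\infty)$;*
- *(b) $\lim_{\delta\downarrow0}\limsup_n\sup_m\mathbb P(S_{m+\lfloor\delta n\rfloor}-S_m>\varepsilon a_n)=0$ for each $\varepsilon>0$.*

**Proof.** For $k=1$, the conditional expectation equals $1-\mu_m'(\Psi_nz)/n$, and (7) follows by iteration. By (5), $\Psi_nz\to z^\alpha c$ uniformly. Taking $z$ large in the upper bound and small in the lower bound gives (a). The lower bound with $z=1$ gives (b). $\square$

We often combine Lemma 1 with the inequality $\|\mu_k'-\mu_m'\|\le2(S_k-S_m)/S_m$, valid for $k\ge m$.

### 2.2. The Associated Markov Kernel

**Proposition 1.** *There is a unique $h\in\mathbb B_{++}$ such that $\Phi h=h$. Moreover,*

$$K(x,dy)=\frac{h(y)}{h(x)}\int q(h)^{\alpha-1}\,q(dy)\,\sigma_x(dq)\tag{8}$$

*is a probability kernel on $\mathbb X$.*

**Proof.** The metric $\|\log f-\log g\|$ makes $\mathbb B_{++}$ complete. The map $\Phi$ preserves $\mathbb B_{++}$, is monotone, and is homogeneous of degree $\alpha$. It is therefore a contraction with constant $\alpha$. Finally, $K1=\Phi h/h=1$. $\square$

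Let $P_t=e^{t(K-I)}$. If $N$ is Poisson with mean $t$, then $P_t(K-I)=\mathbb E[(N/t-1)K^N]$, so

$$\Big\|\frac{d}{dt}P_t\Big\|=\|P_tK-P_t\|\le t^{-1/2}.\tag{9}$$

The kernel $K$ lies between two positive multiples of $\int q\,\sigma_x(dq)$. Hence irreducibility and Doeblin's condition can be checked without computing $h$.

### 2.3. The Representation Formula

Call $(\phi,\lambda,g)\in\mathbb B_{++}\times\mathbb B_+\times\mathbb B$ a *test triple*, and call $\max\{\|\phi\|,\|1/\phi\|,\|\lambda\|,\|g\|\}$ its *size*. All estimates below are uniform over test triples of bounded size. Constants $C$ may depend on that bound and on $\mathcal R$, but not on $n$ or $\mu_0$.

Each $G\in\{\Psi_n,\Phi\}$ is smooth on $\mathbb B_{++}$, and its derivative $DG(f)$ is a positive kernel. Since $z^je^{-z}\le j!(1-e^{-z})$,

$$|DG(f)g|\le\|g/f\|\,Gf,\qquad|D^2G(f)[g_1,g_2]|\le2\|g_1/f\|\|g_2/f\|\,Gf.$$

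Taylor's formula with a step $0<d\le\frac12\inf f$ then gives

$$\|D\Psi_n(f)-D\Phi(f)\|\le\frac2d\sup_{0\le\tilde f\le2f}\|\Psi_n\tilde f-\Phi\tilde f\|+\frac{4d}{(\inf f)^2}\|\Psi_n(2f)+\Phi(2f)\|.\tag{10}$$

In particular, $D\Psi_n\to D\Phi$ uniformly on each set $\{1/b\le f\le b\}$.

Given a test triple, put

$$F_nf=n(1-e^{-\lambda/n})+e^{-\lambda/n}\Psi_nf,\qquad F_\infty f=\lambda+\Phi f.\tag{11}$$

For $n\le\infty$, consider the differential equations in $\mathbb B$

$$\dot u^n_t=F_nu^n_t,\quad u^n_0=\phi,\qquad\qquad\dot v^n_t=DF_n(u^n_t)v^n_t,\quad v^n_0=g.\tag{12}$$

We omit the index $n=\infty$. The maps $F_n$ are positive, monotone, Lipschitz on each set $\{1/b\le f\le b\}$, and of at most linear growth. Thus, the solutions exist for all $t\ge0$, and $\dot u_t^n\ge F_n\phi\ge1/C$.

By Gronwall's inequality, $(u^n,v^n)\to(u,v)$ uniformly on compact time intervals. The same inequality, applied to $\|(u^n_t-w_t)^+\|$, gives a comparison principle: if $\dot w\ge F_nw$ and $w_0\ge\phi$, then $w\ge u^n$. The analogous statement holds for subsolutions.

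Both $v^n$ and $\dot u^n$ solve the linear equation in (12). Their ratio $y^n_t=v^n_t/\dot u^n_t$ therefore satisfies

$$\dot y_t^n(x)=\int\big(y_t^n(z)-y_t^n(x)\big)\Lambda^n_t(x,dz),\qquad\Lambda_t^n(x,dz)=\frac{\dot u^n_t(z)}{\dot u^n_t(x)}\,DF_n(u_t^n)(x,dz).\tag{13}$$

This is the equation of a Markov jump process. Hence $y^n_t=\Pi^n_{t,s}y^n_s$ for $t\ge s$, with Markov operators $\Pi^n_{t,s}$, and $\|y^n_t\|\le\|y^n_0\|\le C$. For any increasing $C^1$ function $\ell$, Duhamel's formula yields

$$\|\Pi^n_{t,s}-P_{\ell_t-\ell_s}\|\le2\int_s^t\|\Lambda^n_r-\dot\ell_rK\|\,dr.\tag{14}$$

We study the urn through the transform

$$T_n(\phi,\lambda,g)=\frac1n\sum_{k=0}^\infty\mathbb E\Big[\mu_k'(g)\exp\Big(-\frac{\mu_k(\phi)}{a_n}-\frac{\hat\mu_k(\lambda)}n\Big)\Big].\tag{15}$$

For non-null $\eta\in\mathbb M_F$ and $n\le\infty$, define

$$J_n(\eta)=\int_0^\infty\eta(v_t^n)e^{-\eta(u_t^n)}dt=\int_0^\infty\eta_{[\dot u_t^n]}(y_t^n)\;\eta(\dot u_t^n)e^{-\eta(u_t^n)}\,dt.\tag{16}$$

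The substitution $z=\eta(u^n_t)$ turns the weight $\eta(\dot u^n_t)e^{-\eta(u^n_t)}dt$ into $e^{-z}dz$ on $(\eta(\phi),\infty)$. So the integral converges absolutely, and

$$|J_n(\eta)|\le\|y^n_0\|e^{-\eta(\phi)}.\tag{17}$$

**Theorem 1.** *For every stable-tailed MVPP, test triple and $n<\infty$, we have $T_n(\phi,\lambda,g)=J_n(\mu_0/a_n)$.*

**Proof.** Let $X\sim\eta'$, let $R\sim\mathcal R_X$ given $X$, and put $\xi=\eta+R/a_n$. By (3) and (11),

$$\mathbb E\big[e^{-\lambda(X)/n-R(u^n_t)/a_n}\big]=1-\frac{\eta'(\dot u^n_t)}n,\qquad\mathbb E\Big[\frac{R(v^n_t)}{a_n}e^{-\lambda(X)/n-R(u^n_t)/a_n}\Big]=\frac{\eta'(\dot v^n_t)}n.$$

Since $\eta(v^n_t)\eta'(\dot u^n_t)=\eta'(v^n_t)\eta(\dot u^n_t)$, these identities combine into

$$\mathbb E\big[e^{-\lambda(X)/n}\xi(v^n_t)e^{-\xi(u^n_t)}\big]=\eta(v^n_t)e^{-\eta(u^n_t)}+\frac1n\frac d{dt}\Big(\eta'(v^n_t)e^{-\eta(u^n_t)}\Big).$$

Integrate over $t$. The boundary term at infinity vanishes, because $|v_t^n|\le C\dot u^n_t\le Cn$ and $u_t^n\ge t/C$. We obtain

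$$J_n(\eta)=\frac1n\eta'(g)e^{-\eta(\phi)}+\mathbb E\big[e^{-\lambda(X)/n}J_n(\xi)\big].$$

Iterating from $\eta=\mu_0/a_n$ produces the series (15). The remainder tends to zero by (17), as $S_k\to\infty$. $\square$

## 3. Asymptotic Properties of Stable-Tailed MVPP

### 3.1. Preliminaries

Measures converge *set-wise* if their integrals of every $f\in\mathbb B$ converge. By Nikodym's theorem, the limit is again a measure. Random measures converge *set-wise in distribution* if their integrals of any finite collection of functions in $\mathbb B$ converge jointly in distribution. This implies convergence in distribution for the weak topology. We also use that random probability measures are tight whenever their mean measures are; see [22], Chapter 4, for both facts.

We call $(X_n)$ *set-wise asymptotically exchangeable*, with directing random measure $\tilde P$, if

$$\mathbb E\Big[\prod_{i=1}^jf_i(X_{n+i})\Big]\longrightarrow\mathbb E\Big[\prod_{i=1}^j\tilde P(f_i)\Big]\qquad\text{for all }j\ge1\text{ and }f_1,\dots,f_j\in\mathbb B.$$

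This implies asymptotic exchangeability in the usual sense, and the two notions agree for finitely many colors.

Put

$$\rho_t=\big(1+(1-\alpha)t\big)^{1/(1-\alpha)},\qquad\ell_t=\alpha\log\rho_t,\qquad\beta=\alpha(1-\alpha).$$

Then $\dot\rho=\rho^\alpha$. For the triple $(h,0,hf)$, we have exactly $u_t=\rho_th$, $\Lambda_t=\dot\ell_tK$ and $y_t=P_{\ell_t}f$. The next lemma shows that every triple behaves in nearly the same way.

**Lemma 2.** *For every test triple and $0\le s\le t$,*

$$\Big\|\log\frac{u_t}{\rho_th}\Big\|+\Big\|\log\frac{\dot u_t}{\rho_t^\alpha h}\Big\|\le C\rho_t^{-\beta},\qquad\Lambda_t\le CK,\tag{18}$$

$$\|\Pi_{t,s}-P_{\ell_t-\ell_s}\|\le C\rho_s^{-\beta}.\tag{19}$$

**Proof.** Let $w=\rho h(1+z)$, where $z=b\rho^{-\beta}$. Then

$$\dot w=\rho^\alpha h\big(1+(1-\beta)z\big),\qquad F_\infty w\le\lambda+\rho^\alpha h(1+\alpha z).$$

As $\beta<\min(\alpha,1-\alpha)$, the function $w$ is a supersolution with $w_0\ge\phi$ when $b$ is large. If $r=\min\{1,\inf(\phi/h)\}$, then

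$$\big(r^{1-\alpha}+(1-\alpha)t\big)^{1/(1-\alpha)}h$$

is a subsolution. Its ratio to $\rho_th$ is at least $r$ and equals $1-O(\rho_t^{\alpha-1})$. This proves the bound on $u_t$, and the bound on $\dot u_t=\lambda+\Phi u_t$ follows.

Now $D\Phi(f)(x,\cdot)=\alpha\int q(f)^{\alpha-1}q(\cdot)\,\sigma_x(dq)$, so (13) gives

$$e^{-C\rho_t^{-\beta}}\dot\ell_tK\le\Lambda_t\le e^{C\rho_t^{-\beta}}\dot\ell_tK.$$

This completes (18). Since $\int_s^\infty\rho_t^{-\beta}\dot\ell_t\,dt=(\alpha/\beta)\rho_s^{-\beta}$, we get (19) from (14). $\square$

Define non-random finite measures $\pi_n$ on $\mathbb X$ by

$$\pi_n(f)=T_n(h,0,hf).\tag{20}$$

Asymptotically, they determine the whole transform.

**Proposition 2.** *We have $\pi_n(\mathbb X)\to1$ and $\|\pi_nK-\pi_n\|\to0$. For every $s\ge0$,*

$$\limsup_{n\to\infty}\ \sup\big|T_n(\phi,\lambda,g)-\pi_n(y_s)\big|\le C\rho_s^{-\beta},\tag{21}$$

*where the supremum is over test triples of size at most a fixed number. These statements remain true if $\mu_0$ depends on $n$ and $S_0=o(a_n)$.*

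**Proof.** We first evaluate $J(\eta)$ for small $\eta$. Put $L(\eta)=\alpha\log^+(1/\eta(h))$ and fix $A>1$. If $\eta(\phi)<1/A$, the times $t$ with $1/A\le\eta(u_t)\le A$ carry weight at least $1-2/A$ in (16), out of a total of at most one.

By (18), these times satisfy $1/(CA)\le\eta(h)\rho_t\le CA$. As $\eta(\mathbb X)\to0$, it follows, uniformly over these times, that $t\to\infty$, that $\|\eta_{[\dot u_t]}-\eta_{[h]}\|\to0$, and that $\ell_t-\ell_s-L(\eta)$ stays bounded. Apply (19) and (9), and then let $A\to\infty$. This gives

$$\limsup_{\eta(\mathbb X)\to0}\big|J(\eta)-\eta_{[h]}P_{L(\eta)}y_s\big|\le C\rho_s^{-\beta}.\tag{22}$$

For the triples $(h,0,hf)$, the left side of (19) vanishes. For them, (22) holds with $s=0$, $y_0=f$ and right side zero.

Next, $J_n(\eta)\to J(\eta)$ uniformly for $\eta(\mathbb X)$ in a compact subset of $(0,\infty)$. Indeed, the integrands converge uniformly on compact time intervals, and the part of (16) beyond $t$ is at most $Ce^{-\eta(\mathbb X)t/C}$.

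Let $m=\lfloor\delta n\rfloor$ and $\eta=\mu_m/a_n$. The first $m$ terms of (15) contribute $O(\delta)$, and $\hat\mu_m(\lambda)/n=O(\delta)$. The Markov property, Theorem 1 and Lemma 1(a) thus give, for fixed $\delta$,

$$T_n(\phi,\lambda,g)=\mathbb E[J_n(\eta)]+O(\delta)=\mathbb E[J(\eta)]+O(\delta)+o(1).$$

Define the probability measure $\pi_{n,\delta}=\mathbb E[\eta_{[h]}P_{L(\eta)}]$. Let $n\to\infty$ and then $\delta\downarrow0$, so that $\eta(\mathbb X)\to0$ in probability by Lemma 1(b). In this iterated limit, (22) bounds $|T_n-\pi_{n,\delta}(y_s)|$ by $C\rho_s^{-\beta}$. Its special case gives $\|\pi_n-\pi_{n,\delta}\|\to0$, and (9) gives $\|\pi_{n,\delta}K-\pi_{n,\delta}\|\to0$. All the assertions follow. $\square$

Finally, we relate the transform to the marginal laws $\mathbb P(X_{k+1}\in\cdot)=\mathbb E[\mu_k']$. By (7),

$$\mathbb E[1-e^{-\delta S_k/a_n}]\le\delta S_0/a_n+k\|\Psi_n\delta\|/n.$$

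Hence, for numbers $\delta,b>0$,

$$\limsup_{n\to\infty}\sup_{\|g\|\le1}\Big|T_n(\delta,b,g)-\frac1n\sum_{k\ge0}e^{-bk/n}\mathbb E[\mu_k'(g)]\Big|\le\frac{\delta^\alpha\|c\|}{b^2}.\tag{23}$$

### 3.2. Asymptotic Exchangeability and the Limit Law

**Theorem 2.** *For any stable-tailed MVPP, the following are equivalent:*

- *(i) the laws of $X_n$ converge set-wise;*
- *(ii) the measures $\pi_n$ converge set-wise;*
- *(iii) $(\mu_n/a_n,\hat\mu_n')$ converges set-wise in distribution to a pair $(M,\tilde H)$ of random measures with $0<M(\mathbb X)<\infty$ a.s.;*
- *(iv) $(X_n)$ is set-wise asymptotically exchangeable.*

*In that case, $\tilde P=M'$, and $\pi=\lim_n\pi_n$ is a $K$-invariant probability measure. The law of $(M,\tilde H)$ is determined by the identities*

$$\int_0^\infty\mathbb E\Big[\tilde P(g)\,e^{-s^{1/\alpha}M(\phi)-s\tilde H(\lambda)}\Big]ds=\lim_{t\to\infty}\pi\Big(\frac{v_t}{\dot u_t}\Big),\tag{24}$$

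*which hold for all test triples. Here $\dot u=\lambda+\Phi u$, $u_0=\phi$, and $\dot v=D\Phi(u)v$, $v_0=g$.*

**Proof.** *(i)⇒(ii).* The sequence $(\pi_n)$ is bounded in the dual $\mathbb B^*$, so it suffices to show that it has only one weak\* cluster point. Let $\omega$ be the difference of two cluster points. Proposition 2 gives $\omega K=\omega$.

We claim that $\|\omega\Pi_{s,0}\|=\|\omega\|$ for every test triple and every $s$. Write $\omega=\omega^+-\omega^-$ in the Banach lattice $\mathbb B^*$. The functional $\omega^+K$ is positive and dominates $\omega$, so it dominates $\omega^+$. The two have the same total mass. Thus $\omega^+K=\omega^+$, and hence $\omega^-K=\omega^-$.

If $y_0\ge0$, then (13) and (18) give

$$\frac d{dt}\omega^\pm(y_t)\le C\omega^\pm(Ky_t)=C\omega^\pm(y_t).$$

Therefore $0\le\omega^\pm\Pi_{s,0}\le e^{Cs}\omega^\pm$. It follows that $\omega^+\Pi_{s,0}$ and $\omega^-\Pi_{s,0}$ are disjoint. Since $\Pi_{s,0}$ preserves total mass, the claim is proved.

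Let $\nu$ be the limit in (i). Take $\delta\in(0,1)$ and $\|f\|\le1$, and use the triple $(\delta,1,(1+\delta^\alpha c)f)$, for which $y_0=f$. By (21) and (23),

$$\limsup_n|\pi_n(\Pi_{s,0}f)-\nu(f)|\le C_\delta\rho_s^{-\beta}+C_0\delta^\alpha,$$

where $C_0$ depends only on $\|c\|$. The claim now gives $\|\omega\|\le2C_\delta\rho_s^{-\beta}+2C_0\delta^\alpha$. Letting $s\to\infty$ and then $\delta\downarrow0$ shows that $\omega=0$.

*(ii)⇒(iii).* By Proposition 2, $\pi$ is an invariant probability measure, and the limits $\lim_nT_n(\phi,\lambda,g)$ and $\lim_t\pi(y_t)$ exist and agree. Define

$$G_n(s)=\mathbb E\Big[\exp\big(-\mu_{\lfloor sn\rfloor}(\phi)/a_n-\hat\mu_{\lfloor sn\rfloor}(\lambda)/n\big)\Big].$$

These step functions have jumps of size at most $\|F_n\phi\|/n$, and $G_n(s)\le e^{-\lfloor sn\rfloor/(Cn)}$ by (7). Every subsequence thus has a further subsequence converging locally uniformly to a continuous function. Moreover,

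$$T_n(\phi,\lambda+b,1)=\int_0^\infty e^{-b\lfloor sn\rfloor/n}G_n(s)\,ds,\qquad b\ge0.$$

By uniqueness of Laplace transforms, $G_n(1)$ converges to a limit determined by $\Phi,\pi,\phi$ and $\lambda$. Together with Lemma 1(a), this shows that all finite collections of integrals with respect to $\mu_n/a_n$ and $\hat\mu_n'$ converge jointly in distribution. The argument so far also applies when $\mu_0$ depends on $n$ and $S_0=o(a_n)$.

In particular, $\mathbb E[\mu_n']$ converges set-wise to a probability measure $\nu$, and so do its Cesàro means $\mathbb E[\hat\mu_n']$. Hence $(\mu_n/a_n,\hat\mu_n')$ is tight for the weak topology. It converges in distribution to a pair $(M,\tilde H)$ with $\mathbb E[M']=\mathbb E[\tilde H]=\nu$.

For $f\in\mathbb B$ and bounded continuous $\tilde f$, both $\mathbb E[\mu_n'(|f-\tilde f|)]$ and $\mathbb E[\hat\mu_n'(|f-\tilde f|)]$ tend to $\nu(|f-\tilde f|)$. This can be made arbitrarily small, so the convergence is set-wise in distribution.

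Write (15) as an integral over $s$, with $k=\lfloor sn\rfloor$. Since $a_{\lfloor sn\rfloor}/a_n\to s^{1/\alpha}$, dominated convergence gives (24) with $\tilde P=M'$. The same Laplace inversion as above shows that (24) determines the law of $(M,\tilde H)$.

*(iii)⇒(iv)⇒(i).* Lemma 1 gives $\mathbb E\|\mu'_{n+i}-\mu_n'\|\to0$ for fixed $i$. By successive conditioning,

$$\mathbb E\Big[\prod_if_i(X_{n+i})\Big]-\mathbb E\Big[\prod_i\mu_n'(f_i)\Big]\to0.$$

This proves (iv) with $\tilde P=M'$. Statement (i) is the case $j=1$ of (iv). $\square$

When $\lambda=0$, the integral over $s$ in (24) is explicit:

$$\Gamma(1+\alpha)\,\mathbb E\big[\tilde P(g)M(\phi)^{-\alpha}\big]=\lim_{t\to\infty}\pi(y_t).\tag{25}$$

The choices $(\phi,g)=(h,hf)$ and $g=\Phi\phi$ give, respectively,

$$\pi(f)=\Gamma(1+\alpha)\,\mathbb E\big[\tilde P(hf)M(h)^{-\alpha}\big],\qquad\Gamma(1+\alpha)\,\mathbb E\big[\tilde P(\Phi\phi)M(\phi)^{-\alpha}\big]=1.\tag{26}$$

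In particular, $\pi$ and the limit law of $X_n$ have the same null sets.

### 3.3. MVPP with an Ergodic Kernel

We call $K$ *uniformly ergodic* if $\sup_x\|P_t(x,\cdot)-\pi\|\to0$ for some probability measure $\pi$. This holds if $\mathbb X$ is finite and $K$ has a single closed communicating class. It also holds if a power of $\int q\,\sigma_x(dq)$ dominates a fixed non-null measure for all $x$.

**Theorem 3.** *Consider a stable-tailed MVPP whose kernel $K$ is uniformly ergodic, with invariant law $\pi$.*

- *(i) The conclusions of Theorem 2 hold with this $\pi$ for every $\mu_0$. The law of $(M,\tilde H)$ does not depend on $\mu_0$.*
- *(ii) As probability measures on $\mathbb M_P$,*
$$\Big(\sum_{n=1}^N\frac1n\Big)^{-1}\sum_{n=1}^N\frac1n\,\delta_{\mu_n'}\xrightarrow{w}\mathbb P(\tilde P\in\cdot)\qquad\text{a.s.}$$
- *(iii) Suppose that $\int\sigma_x\,\pi(dx)$ is not concentrated on a single element of $\mathbb M_P$. Then $\tilde P$ is not a.s. constant, $(\mu_n')$ a.s. has no weak limit, and $\mathbb P(\tilde P\ne\tilde H)>0$.*

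**Proof.** (i) We have $\|\pi_nP_t-\pi_n\|\le t\|\pi_nK-\pi_n\|\to0$ for each $t$. Hence $\|\pi_n-\pi\|\to0$, and Theorem 2 applies.

As noted in its proof, the same limit is obtained when $\mu_0$ depends on $n$ and $S_0=o(a_n)$. Arguing by contradiction, we get the following uniform version. For every bounded continuous $\chi:\mathbb M_P\to\mathbb R$ and $\varepsilon>0$, there are $r>0$ and $n_0$ such that

$$\big|\mathbb E[\chi(\mu_n')]-\mathbb E[\chi(\tilde P)]\big|\le\varepsilon\qquad\text{whenever }n\ge n_0\text{ and }S_0\le ra_n.\tag{27}$$

(ii) We first show that the urn is rarely much larger than $a_n$. By (7), for $k\le n$ and integers $i\ge1$,

$$\mathbb P(S_{m+k}-S_m>a_{in}\mid\mathcal F_m)\le C/i.$$

Potter's bound ([23], Theorem 1.5.6) gives $a_{in}\le Ci^{2/\alpha}a_n$. With $p=\alpha/8$, the variables $((S_{m+k}-S_m)/a_n)^p$ therefore have uniformly bounded conditional second moments.

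Fix an integer $b>256$ and set

$$A_j=\Big(\frac{S_{b^j}}{a_{b^j}}\Big)^p,\qquad B_j=\Big(\frac{S_{b^j}-S_{b^{j-1}}}{a_{b^j}}\Big)^p.$$

For large $j$, we have $A_j\le\frac12A_{j-1}+B_j$. The martingale strong law, applied to $(B_j)$, yields

$$\limsup_{l\to\infty}\frac1l\sum_{j\le l}A_j\le C\qquad\text{a.s.},$$

with $C$ independent of $b$. Consequently, the indices $j$ for which $S_{b^{j-1}}>ra_{(b-1)b^{j-1}}$ have upper density at most $Cr^{-p}(b-1)^{-1/8}$. Call these indices exceptional.

Suppose that $|\chi|\le1$ and $\mathbb E[\chi(\tilde P)]=0$, and put

$$Z_j=\sum_{b^j<n\le b^{j+1}}\frac{\chi(\mu_n')}n.$$

Then $|Z_j|\le\log b$. For large non-exceptional $j$, the Markov property and (27) give $|\mathbb E[Z_j\mid\mathcal F_{b^{j-1}}]|\le\varepsilon\log b$. The variables $Z_j-\mathbb E[Z_j\mid\mathcal F_{b^{j-1}}]$ are bounded martingale differences along even $j$ and along odd $j$. Therefore,

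$$\limsup_{N\to\infty}\frac1{\log N}\Big|\sum_{n\le N}\frac{\chi(\mu_n')}n\Big|\le\varepsilon+Cr^{-p}(b-1)^{-1/8}\qquad\text{a.s.}$$

Let $b\to\infty$ and then $\varepsilon\downarrow0$. A countable convergence-determining family of functions $\chi$ gives (ii).

(iii) Suppose that $\tilde P=\nu$ a.s. for a non-random $\nu$. By (26), $\pi=\nu_{[h]}$, and $\nu(\Phi\phi)$ is a constant multiple of $\nu(\phi)^\alpha$. Take $\phi=1+zf$ with $\nu(f)=0$, and differentiate twice at $z=0$. This gives

$$\iint q(f)^2\,\sigma_x(dq)\,\nu(dx)=0.$$

Letting $f$ range over a countable separating family of centered functions, we find that $\int\sigma_x\,\pi(dx)$ is concentrated on $\nu$. This was excluded. Thus $\tilde P$ is not constant, and (ii) rules out convergence of $(\mu_n')$ on any event of positive probability.

Choose a bounded continuous $f$ with $\operatorname{Var}(\tilde P(f))>0$, and suppose that $\tilde P=\tilde H$ a.s. Then $\mathbb E|\mu_n'(f)-\hat\mu_n'(f)|\to0$. Write

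$$\hat\mu'_{k+1}(f)-\hat\mu_k'(f)=\frac{f(X_{k+1})-\mu_k'(f)}{k+1}+\frac{\mu_k'(f)-\hat\mu_k'(f)}{k+1},$$

and sum over $n\le k<bn$ for a fixed integer $b$. The martingale part has variance $O(1/n)$, and the other part tends to zero in $L^1$. Hence $\mathbb E|\mu'_{bn}(f)-\mu_n'(f)|\to0$, so

$$\operatorname{Cov}\big(\mu_n'(f),\mu_{bn}'(f)\big)\longrightarrow\operatorname{Var}(\tilde P(f))\qquad\text{for every }b.$$

On the other hand, conditioning on $\mathcal F_n$ and using (27) and Lemma 1(a) shows that this limit tends to zero as $b\to\infty$. This is a contradiction. $\square$

**Example 1.** Take two colors. After each draw, add a mass $W$ of the opposite color, where $\mathbb E[e^{-zW}]=e^{-z^\alpha}$. With constant weights, the proportions would converge to $(\frac12,\frac12)$. Here $h=1$ and $\pi=(\frac12,\frac12)$, and all parts of Theorem 3 apply.

For $\lambda=0$ and $g=\phi$, homogeneity gives $v_t=u_t-(1-\alpha)t\dot u_t$. The quantity $u_t(1)^{1+\alpha}-u_t(2)^{1+\alpha}$ is a constant, $d=\phi_1^{1+\alpha}-\phi_2^{1+\alpha}$. Hence

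$$t=\int_{\phi_2}^{u_t(2)}(z^{1+\alpha}+d)^{-\alpha/(1+\alpha)}dz,\qquad\pi(u_t/\dot u_t)=u_t(2)^{1-\alpha}+o(1),$$

and (25) becomes

$$\Gamma(1+\alpha)\,\mathbb E\Big[\frac{M(\phi)^{1-\alpha}}{M(\mathbb X)}\Big]=\phi_2^{1-\alpha}+(1-\alpha)\int_{\phi_2}^\infty\Big\{z^{-\alpha}-(z^{1+\alpha}+d)^{-\alpha/(1+\alpha)}\Big\}dz.$$

## 4. Stable-Tailed MVPP without Ergodicity

### 4.1. A Necessary and Sufficient Condition

Without ergodicity, errors in (5) may accumulate over the many scales that the urn passes through. A polynomial rate makes them summable.

**Lemma 3.** *Suppose that the MVPP has a polynomial rate. There is a bounded function $\kappa$, with $\kappa(z)\to0$ as $z\to\infty$, such that, for every $\mu_0$,*

$$\limsup_{n\to\infty}\|\pi_n-(\mu_0)_{[h]}P_{\log n}\|\le\kappa(S_0).\tag{28}$$

*Consequently,*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big\|\pi_n-\mathbb E[(\mu_m)_{[h]}]P_{\log n}\big\|=0.\tag{29}$$

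**Proof.** Use the triple $(h,0,hf)$ with $\|f\|\le1$, and put $\varepsilon_t=\rho_t/a_n$. By (6),

$$\|\Psi_n\tilde f-\Phi\tilde f\|\le C\|\tilde f\|^\alpha(\|\tilde f\|/a_n)^\gamma,\qquad0\le\tilde f\le a_n.$$

Let $w^\pm=\rho h(1\pm z)$, where $z=b\varepsilon^\gamma$. As long as $z\le1/2$ and $2\varepsilon\|h\|\le1$,

$$\dot w^\pm=\rho^\alpha h\big(1\pm(1+\gamma)z\big),\qquad\Psi_nw^\pm=\rho^\alpha h\big((1\pm z)^\alpha+O(\varepsilon^\gamma)\big),$$

with an implied constant independent of $b$. We have $(1+z)^\alpha\le1+z$ and $(1-z)^\alpha\ge1-z$. For large $b$, therefore, $w^+$ is a supersolution and $w^-$ is a subsolution.

Thus, there is $\varepsilon_*>0$ such that, while $\varepsilon_t\le\varepsilon_*$, both $u^n_t/(\rho_th)$ and $\dot u_t^n/(\rho_t^\alpha h)$ lie in $[\frac12,2]$ and equal $1+O(\varepsilon_t^\gamma)$. Decrease $\varepsilon_*$ if necessary and apply (10) with $d=\rho_t\varepsilon_t^{\gamma/2}$. We obtain

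$$\|\Lambda_t^n-\dot\ell_tK\|\le C\dot\ell_t\varepsilon_t^{\gamma/2}.$$

Since $y_0^n=f+O(a_n^{-\gamma})$, it follows from (14) that

$$\|y^n_t-P_{\ell_t}f\|\le C\varepsilon_t^{\gamma/2}\qquad\text{while }\varepsilon_t\le\varepsilon_*.$$

Now take $\eta=\mu_0/a_n$ in (16), and suppose that $A=\mu_0(h)^{1/2}$ exceeds $2/\varepsilon_*$. For large $n$, the times with $1/A\le\eta(u^n_t)\le A$ carry weight at least $1-2/A$. They precede the time at which $\varepsilon_t=\varepsilon_*$, because $\eta(u^n_t)$ is increasing and exceeds $A$ at that time. They therefore satisfy $1/(2A^3)\le\varepsilon_t\le2/A$.

For these times, $\ell_t-\log n=\alpha\log\varepsilon_t$ is bounded as $n\to\infty$, and $\|\eta_{[\dot u^n_t]}-\eta_{[h]}\|\le CA^{-\gamma}$. By Theorem 1 and (9), the left side of (28) is at most $C(A^{-1}+A^{-\gamma/2})$. For all other $\mu_0$ it is bounded by (17). This proves (28).

By the Markov property, $\pi_n$ differs by $O(m/n)$ from the expectation of the corresponding measure for the urn started at $\mu_m$. Fatou's lemma bounds the inner limit in (29) by $\mathbb E[\kappa(S_m)]$, which tends to zero. $\square$

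**Theorem 4.** *Let the replacement rule be stable-tailed with a polynomial rate. Then $(X_n)$ is set-wise asymptotically exchangeable for every $\mu_0$ if and only if $P_t(x,\cdot)$ converges set-wise, as $t\to\infty$, for every $x$. If $P_\infty$ denotes the limit kernel, the measure in (24) is*

$$\pi=\lim_{m\to\infty}\mathbb E[(\mu_m)_{[h]}]P_\infty.$$

**Proof.** Suppose that $P_tf\to P_\infty f$ pointwise for each $f\in\mathbb B$. By dominated convergence and (29), $\pi_n(f)$ converges to the stated limit, and Theorem 2 applies.

Conversely, take $\mu_0=\theta\delta_x$. By Theorem 2, $\pi_n(f)$ converges. By (28), the upper and lower limits of $P_{\log n}f(x)$ differ by at most $2\|f\|\kappa(\theta)$. Letting $\theta\to\infty$ shows that this sequence converges, and (9) extends the convergence to all $t\to\infty$. $\square$

### 4.2. Localization

A stable-tailed urn cannot divide its mass between regions that $K$ connects only slowly.

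**Proposition 3.** *Consider a stable-tailed MVPP. Let $f_n,g_n\in\mathbb B_+$ be uniformly bounded, with $f_ng_n=0$ and*

$$\sup_x\int\big(|f_n(z)-f_n(x)|+|g_n(z)-g_n(x)|\big)K(x,dz)\longrightarrow0.\tag{30}$$

*Then $\mu_n'(f_n)\mu_n'(g_n)\to0$ in probability, and $\mathbb E[\mu_n'(g_n)]-\pi_n(g_n)\to0$.*

**Proof.** Fix $s$, and consider the solutions of (12) with index $\infty$ for two triples $(\phi,\lambda,g)$ and $(\tilde\phi,\lambda,\tilde g)$. Put $d_t=|u_t-\tilde u_t|+|v_t-\tilde v_t|$. By (4) and (8),

$$d_t\le d_0+C_s\int_0^tKd_r\,dr\quad(t\le s),\qquad|y_s-\tilde y_s|\le C_s(I+K)d_s.$$

Iterating and enlarging $C_s$, we get the pointwise bound $|y_s-\tilde y_s|\le C_se^{C_sK}d_0$.

Fix $\delta,b>0$. At each point $x$, compare $(\delta+f_n,b,g_n)$ with the constant triple $(\delta+f_n(x),b,g_n(x))$. If $K$ is replaced by $K^j$ in (30), the supremum grows by a factor of at most $j$. Hence the two values of $y_s(x)$ differ by $o(1)$, uniformly in $x$.

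Let $\bar y$ belong to the triple $(\delta,b,1)$. Since $y$ is linear in $g$ and $f_n(x)g_n(x)=0$, the value for the constant triple is $g_n(x)\bar y_s(x)$. By (21),

$$\limsup_n\big|T_n(\delta+f_n,b,g_n)-\pi_n(g_n\bar y_s)\big|\le C\rho_s^{-\beta}.\tag{31}$$

The same holds with $f_n$ replaced by zero. Letting $s\to\infty$, we find that $T_n(1,1,g_n)-T_n(1+f_n,1,g_n)\to0$. The terms $n\le k<2n$ in (15) bound this difference from below by

$$e^{-2}\,\mathbb E\Big[\frac{\mu_n(g_n)}{S_{2n}}e^{-S_{2n}/a_n}\big(1-e^{-\mu_n(f_n)/a_n}\big)\Big].$$

Lemma 1(a) now gives the first assertion.

For the second, pass to a subsequence along which $\pi_n(g_n)\to l$. By (13), $(b+\delta^\alpha\|c\|)^{-1}\le\bar y_s\le b^{-1}$. Combine (23) with (31) for $f_n=0$, and let $s\to\infty$ and then $\delta\downarrow0$. This gives

$$\int_0^\infty e^{-br}\,\mathbb E[\mu'_{\lfloor rn\rfloor}(g_n)]\,dr\longrightarrow\frac lb\qquad\text{for all }b>0.$$

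The functions $r\mapsto\mathbb E[\mu'_{\lfloor rn\rfloor}(g_n)]$ are bounded and, by Lemma 1, asymptotically equicontinuous on $(0,\infty)$. They therefore converge to the constant $l$. Take $r=1$. $\square$

**Corollary 1.** *Under the equivalent conditions of Theorem 2, if $K1_A=1_A$, then $\tilde P(A)$ is Bernoulli with mean $\pi(A)$.*

*In particular, consider a stable-tailed MVPP with a polynomial rate that reinforces only the drawn color. It is set-wise asymptotically exchangeable, with $\tilde P=\delta_Y$ for a random color $Y$, and*

$$\big\|\mathbb P(Y\in\cdot)-(\mu_0)_{[h]}\big\|\le\kappa(S_0),\qquad h=c^{1/(1-\alpha)}.$$

**Proof.** Apply Proposition 3 with $g_n=1_A$ and $f_n=1_{A^c}$. In the diagonal case, $\Phi f=cf^\alpha$ and $K=I$, so Theorem 4 applies and every measurable set is invariant. The bound is (28). $\square$

Thus, for a large initial mass, the limiting color is chosen approximately in proportion to $c^{1/(1-\alpha)}d\mu_0$. A larger tail constant gives a bounded advantage, in contrast with the dominant colors of [10].

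**Theorem 5.** *Consider a stable-tailed MVPP on $\mathbb R^d$ with a polynomial rate, and suppose that*

$$\sup_xK(x,\{z:|z-x|>r\})\to0\qquad\text{as }r\to\infty.$$

*Let $\Theta_t(z)=(z-m_t)/b_t$, where $b_t\to\infty$. Assume that, for every $x$, the image of $P_t(x,\cdot)$ under $\Theta_t$ converges weakly to the same probability measure $\nu$. Then, for every $\mu_0$, the image of $\mu_n'$ under $\Theta_{\log n}$ converges in distribution to $\delta_Z$, where $Z\sim\nu$.*

**Proof.** Let $f,g\ge0$ be bounded Lipschitz functions with $fg=0$. The functions $f_n=f\circ\Theta_{\log n}$ and $g_n=g\circ\Theta_{\log n}$ satisfy (30). By (29) and dominated convergence, $\pi_n(g_n)\to\nu(g)$.

Proposition 3 with $f=0$ shows that the mean measures of the rescaled predictive distributions converge weakly to $\nu$. The rescaled distributions are therefore tight. Any limit $\xi$ has mean $\nu$ and, again by Proposition 3, satisfies $\xi(f)\xi(g)=0$ a.s. for each pair $f,g$ as above. Taking countably many pairs supported on disjoint balls shows that $\xi$ is a point mass. $\square$

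For example, let the reinforcement after color $x$ be $W$ times the law of $x+\Delta$, where $\Delta$ is centered with finite covariance matrix $\Sigma$. If $W=1$, the predictive distribution rescaled by $\sqrt{\log n}$ converges in probability to $\mathcal N(0,\Sigma)$ [3]. If $W$ is positive stable, then $h$ is constant and $K$ is the random walk kernel. By Theorem 5, the limit is then a point mass at an $\mathcal N(0,\Sigma)$ location.

## 5. Discussion

For stable-tailed urns, the nonlinear fixed point $h$ absorbs the imbalance between colors. The limit laws are then governed by the invariant measures of a single Markov kernel, and no counterpart of the quasi-stationarity assumptions used for finite means is needed.

The results also limit what asymptotic exchangeability can justify in predictive inference. Under the conditions of Theorem 3(iii), distant observations resemble a sample from a non-degenerate prior. Yet, by the Markov property, their limiting conditional law given any finite past is the same. The rule has an asymptotic prior that the data never update.

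Several cases are not covered. We require a common index $\alpha\in(0,1)$ and tail constants bounded above and below. This excludes the boundary indices $0$ and $1$, as well as urns that mix light- and heavy-tailed colors. Theorems 4 and 5 are proved under the rate (6), and we do not claim them under (5) alone. Finally, (24) identifies the limit through a transform, and questions about its densities and atoms remain open.
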